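# Langevin Multiplicative Weights with Scouts: Global Optima in Time Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-convex polynomial over a product of $N$ simplices by $N$ agents, each of whom sees only her own partial gradient. Langevin dynamics in the Shahshahani geometry can need $e^{\Omega(N)}$ rounds for this task under every temperature schedule, as can every monotone learning rule. We give a variant of Langevin Multiplicative Weights Update that approximates the global minimum in a number of rounds independent of $N$. It uses no messages, function values or shared randomness, and the agents may all be different. The guarantee covers dense games, geometric networks of any interaction range, and planar networks of bounded degree. Among bounded-degree networks, it covers every family on which any uncoupled rule can succeed in bounded time. Its dependence on the number of actions is essentially optimal under the Exponential Time Hypothesis. We apply the result to decentralized polynomial portfolio management.

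## 1 Introduction

Our subject is the problem

$$
f^*=\min_{x\in\Delta^N}f(x),\qquad \Delta=\Big\{p\in\mathbb R^d_{\ge0}:\sum_a p_a=1\Big\},\tag{1}
$$

where agent $i$ controls the mixed strategy $x_i$. In a potential game, $f$ is the potential and $\nabla_i f$ is the cost vector of agent $i$, up to a constant common to all her actions. No agent observes $f$ itself, so the agents cannot simply try many profiles and keep the best.

Multiplicative Weights Update (MWU) respects this restriction, but it can stop at a poor local minimum. Feng, Wang and Xie (2025) proposed Langevin MWU, in which each agent adds private noise scaled with the Shahshahani geometry. Their analysis assumes an interior minimizer and a log-Sobolev inequality with an unspecified constant. It leaves open how long a large system must wait for the global optimum.

For the underlying dynamics the wait is exponential. Independent noises average out, so a large population almost never makes the collective move needed to leave a bad equilibrium. We prove this for every rule that responds monotonically to costs (Theorem 5.1).

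We remove the obstacle by changing where the noise enters. A few randomly chosen agents keep auxiliary strategies, called *scouts*, and run Langevin MWU on them. Everyone responds to an amplified version of the scouts, so one scout can move a whole neighborhood. Because the Hessian of $f$ is symmetric, the owner of a scout can read the effect of all these responses from her own cost vector. We then prove the log-Sobolev inequality that the analysis needs, up to a small additive defect.

**Theorem 1.1 (Informal).** *Let $f$ be a polynomial of bounded degree in which each agent has bounded influence, spread over her neighborhood. Suppose the network can be cut, along small boundaries, into pieces at most a constant factor larger than a neighborhood. Then uncoupled agents reach expected value $f^*+\varepsilon N$ in a number of rounds that depends neither on $N$ nor on the size of the neighborhoods.*

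| | Global optimum | Heterogeneous agents | Own feedback only | Fast for large $N$ |
|---|---|---|---|---|
| Shahshahani Langevin dynamics (Feng et al. 2025) | ✓ | ✓ | ✓ | ✗ |
| Log-linear learning (Blume 1993; Maddux et al. 2024) | ✓ | ✓ | ✓ | ✗ |
| Modified log-linear learning (Shah and Shin 2010) | ✓ | ✗ | ✗ | ✓ |
| Dense approximation schemes (Arora et al. 1999) | ✓ | ✓ | ✗ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

*Table 1: Comparison on dense potential games.*

**Other related works.** Log-linear learning selects global optima in the long run, even from realized payoffs (Blume 1993; Marden and Shamma 2012). Its finite-time bounds for general games are exponential in $N$ (Maddux et al. 2024). Fast convergence is known for symmetric agents or a bounded number of types (Shah and Shin 2010; Borowski and Marden 2017), and for two-action coordination on suitable networks (Montanari and Saberi 2010). Arieli and Young (2016) obtain population-independent times to approach an equilibrium by assuming aggregate shocks. Ozgul et al. (2026) give polynomial bounds for Langevin optimization of block-separable functions. The approximation schemes of Arora et al. (1999), Fotakis et al. (2016) and Bernasconi et al. (2026) are centralized, and those of Czygrinow et al. (2008) exchange messages.

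Several of our ingredients are borrowed. Estimating costs from a small sample of agents comes from Arora et al. (1999), and doing so in stages comes from Goldreich et al. (1998). Reading a gradient from the response to a nudge is the idea of equilibrium propagation (Scellier and Bengio 2017). Our noise is that of the Moran (1958) model. The comparison of boundary and volume in the free energy goes back to Holley (1971), and optimization without mixing is the theme of Liu et al. (2024). We handle discretization by the interpolation method of Vempala and Wibisono (2019).

## 2 Preliminaries

Throughout, $d,k\ge2$, the vector $u\in\Delta$ is uniform, and $e_a$ is a vertex of $\Delta$. The symbol $C_k$ denotes a constant that depends only on $k$ and may change between occurrences.

### 2.1 Networks and learning rules

**Networks.** The agents are the vertices of a graph. The neighborhood $\mathcal N_i$ consists of $i$ and the agents adjacent to her, and $D=\max_i|\mathcal N_i|$. For a set $B$ of agents, $\partial B$ is the set of agents whose neighborhood meets both $B$ and its complement.

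**Uncoupled rules.** In each round every agent $i$ plays some $x_i\in\Delta$. She then observes $v_i(x)$, the vector $\nabla_i f(x)$ with its average entry subtracted. A rule is *uncoupled* if her plays and her output depend only on her past observations, her private randomness and fixed parameters.

**Shahshahani geometry.** The inverse of the Shahshahani metric at $p$ is $S(p)=\operatorname{diag}(p)-pp^\top$, and $-S(p)g$ is the direction of MWU under costs $g$. The softmax map $\sigma(y)_a=e^{y_a}/\sum_b e^{y_b}$ has Jacobian $S(\sigma(y))$. Writing its derivatives as centered moments under $\sigma(y)$ and using Cauchy–Schwarz gives

$$
\|\sigma'(y)[w]\|_1\le\|w\|_\infty,\qquad \|\sigma''(y)[w,w']\|_1\le2\|w\|_\infty\|w'\|_\infty.\tag{2}
$$

### 2.2 Distributions on finite sets

**KL divergence and Dirichlet form.** We write $H(\rho|\nu)=\sum\rho\log(\rho/\nu)$ and $\operatorname{Ent}_\nu F=\mathbb E_\nu F\log F-\mathbb E_\nu F\log\mathbb E_\nu F$. A chain with rates $c$ that is reversible for $\nu$ has Dirichlet form

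$$
\mathcal E(\varphi)=\tfrac12\sum_{\omega,\omega'}\nu(\omega)c(\omega,\omega')\big(\varphi(\omega')-\varphi(\omega)\big)^2 .
$$

**Standard inequalities.** We use four known facts.

- **(F1)** For a product measure $\gamma=\bigotimes_B\gamma_B$, we have $\operatorname{Ent}_\gamma F\le\sum_B\mathbb E_\gamma\operatorname{Ent}_{\gamma_B}F$ (Boucheron et al. 2013, Chapter 4).
- **(F2)** For any two positive probability measures, $\operatorname{Ent}_\nu F\le\max(\nu/\gamma)\operatorname{Ent}_\gamma F$ (Holley and Stroock 1987).
- **(F3)** A reversible chain with spectral gap $\lambda$ satisfies $\operatorname{Ent}_\nu\varphi^2\le\lambda^{-1}\big(2+\log(1/\min\nu)\big)\mathcal E(\varphi)$ (Diaconis and Saloff-Coste 1996).
- **(F4)** Martingale differences in $\mathbb R^d$ satisfy $\mathbb E\|\sum_tY_t\|_\infty^2\le C\log d\,\sum_t\mathbb E\|Y_t\|_\infty^2$ with $C$ absolute. This follows from the 2-smoothness of $\ell_p$ at $p=\max(2,\log d)$ (Pinelis 1994).

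## 3 Main Results

### 3.1 From Langevin MWU to Langevin MWU with Scouts

The algorithm has integer parameters $M,\theta,m$ and positive parameters $\tau,\beta$. At the start, for each *stage* $s\in[M]$, each agent tosses $\theta$ private coins with success probability $1/D$. Each success creates a scout of that stage, which she owns. The total number $L$ of scouts has mean $M\theta N/D$.

A scout $\ell$ holds $m$ tokens, each marked with an action. Its strategy $p_\ell\in\Delta$ is their empirical distribution. The scouts determine forecasts $z^s$, responses $b^s$ and an output $X$:

$$
z_i^s=u+\frac D\theta\sum_{\ell\text{ of agent }i,\text{ stage }s}(p_\ell-u),\qquad
b_i^s=\sigma\Big(-\frac{v_i(z^s)}\tau\Big),\qquad
X_i=\frac1M\sum_{s=1}^Mb_i^s.\tag{3}
$$

Each response is one exponential MWU step from the uniform strategy. A forecast may lie outside the simplex. Since $f$ is a polynomial, $v_i(z^s)$ can still be found by playing a few feasible profiles and extrapolating.

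The scouts minimize

$$
\Psi(p)=f(X(p)),\qquad\text{rescaled as}\qquad V(p)=\frac\beta D\Psi(p).
$$

For a scout $\ell$ of agent $j$ and stage $s$, the gradient of $V$ turns out to be

$$
g_\ell=\frac{\beta}{M\theta\tau}\,\frac{d}{dt}\Big|_{t=0}v_j(z^s+t\,r^s),\qquad r_i^s=-S(b_i^s)\,v_i(X).\tag{4}
$$

Thus everyone nudges her forecast in her MWU direction, and the owner watches how her own costs change.

> **Algorithm 1: Langevin MWU with Scouts (for agent $i$)**
>
> Create the scouts and mark their tokens arbitrarily. In each epoch $t=0,1,\dots$:
>
> 1. Compute (3) and (4) by the probes of Lemma 3.3, and output $X_i$.
> 2. For each scout $\ell$ that $i$ owns, repeat the following an independent $\mathrm{Poisson}(1)$ number of times.
>    - Draw two of its tokens uniformly, with replacement. Let $b$ be the action of the first.
>    - Let $a$ be the action of the second. If the same token was drawn twice, draw $a$ uniformly from $[d]$ instead.
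>    - Change the first token to $a$ with probability $1/\big(1+e^{(g_{\ell a}-g_{\ell b})/m}\big)$.

Step 2 is a lattice version of Langevin MWU that never leaves the simplex. With $h=1/(2m^2)$, one repetition has mean $h\big(-S(p_\ell)g_\ell+u-p_\ell\big)$ and covariance $2hS(p_\ell)$, to leading order. The inward drift $u-p_\ell$ replaces the drift $\frac d2(u-p_\ell)$ of Shahshahani Brownian motion.

The gain comes from the factor $1/D$ in $V$. Only about $M\theta N/D$ strategies carry entropy. The temperature can therefore be proportional to $D$, which is the height of the barriers that a neighborhood must cross.

### 3.2 Main Theorem

**Assumption 1.** The objective has the form

$$
f(x)=\sum_{q=1}^k\ \sum_{i_1,a_1,\dots,i_q,a_q}T^{(q)}_{i_1a_1,\dots,i_qa_q}\,x_{i_1a_1}\cdots x_{i_qa_q}.
$$

Each $T^{(q)}$ is symmetric and vanishes unless $i_1,\dots,i_q$ are pairwise equal or adjacent. Its entries have absolute value at most $\kappa_q/(qD^{q-1})$, where $\kappa_q\ge0$ and $\sum_q\kappa_q\le1$.

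This says that an agent's cost is an average of bounded interactions with her neighbors. The interactions are otherwise arbitrary. For $z\in\mathbb R^{N\times d}$ and $\mu\ge\max\big(1,D^{-1}\sum_{j\in\mathcal N_i}\|z_j\|_1\big)$, differentiating term by term gives

$$
|\partial_{ia}f(z)|\le\mu^k,\qquad|\partial_{ia}\partial_{jb}f(z)|\le\frac{k\mu^k}D,\qquad|\partial_{ia}\partial_{jb}\partial_{lc}f(z)|\le\frac{k^2\mu^k}{D^2}.\tag{5}
$$

The mixed derivatives vanish unless $j,l\in\mathcal N_i$. On $\Delta^N$ we may take $\mu=1$, so one agent can change $f$ by at most $2$.

**Assumption 2.** The network is $(\delta,K)$-*splittable* for some $K\ge1$. That is, the agents can be partitioned into blocks $B$ with

$$
|B\cup\partial B|\le KD\ \text{ for every block},\qquad\sum_B|\partial B|\le\delta N.
$$

Block size is measured in neighborhoods, so this condition includes both dense and sparse networks.

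- Every network is $(0,N/D)$-splittable, using one block. The complete network has $K=1$.
- Place the agents on a discrete torus of dimension $n$, adjacent when within $\ell_\infty$-distance $R$. Boxes of side $\Theta(nR/\delta)$ give $K=O(n/\delta)^n$, for every $R$.
- Planar networks of bounded degree have $K=O(\delta^{-2})$ (Lipton and Tarjan 1980). The same $K$ works if all vertices are replaced by communities of one common size.

Given $\varepsilon\in(0,1)$, we set

$$
\begin{gathered}
M=\lceil12k/\varepsilon\rceil,\qquad\tau=\frac{\varepsilon}{6\log d},\qquad\theta=\lceil C_k\varepsilon^{-2}\log d\rceil,\qquad\Gamma=C_k(M\theta/\tau)^{4k+3},\\
\beta=\frac{6M\theta}{\varepsilon}\log\frac{12d\Gamma}{\varepsilon},\qquad m=\lceil e^{C_k\beta K}\rceil,
\end{gathered}\tag{6}
$$

with the three constants chosen sufficiently large in this order. The agents need to know $k,d,D,K$ and $\varepsilon$. They need not know the partition, or even who their neighbors are.

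**Theorem 3.1.** *Under Assumptions 1 and 2, from any initial tokens, the output $X_t$ of every epoch $t\ge m^5$ satisfies*

$$
\mathbb Ef(X_t)\le f^*+(\varepsilon+8\delta)N.
$$

*The number of rounds needed to reach epoch $m^5$ is at most*

$$
T=\exp\!\big(C_kK\varepsilon^{-4}\log^2(d/\varepsilon)\big).
$$

The minimizer may lie on the boundary. For dense games with fixed $k$ and $\varepsilon$, the bound is $d^{O(\log d)}$ for every $N$. On an arbitrary network with fixed $k,d,\varepsilon$, it is $e^{O(N/D)}$. The guarantee concerns the output and not the probes. The agents can replay $X_t$ between epochs to make probing an arbitrarily small fraction of their play.

Extrapolation amplifies errors in the feedback, but only polynomially.

**Theorem 3.2.** *Suppose each observation carries noise with conditional mean zero and conditional mean square at most $\varsigma^2$, where $\varsigma\ge1$. If the probes are repeated and averaged, Theorem 3.1 holds with error $(2\varepsilon+8\delta)N$ after $\varsigma^2(DT)^{C_k}$ rounds. In a finite potential game with costs in $[-1,1]$, this applies with $\varsigma^2=2d^2$ when each agent sees only her realized cost.*

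### 3.3 Outline of Proof

We state five lemmas and deduce Theorem 3.1 from them. Their proofs, and that of Theorem 3.2, are in Appendices A and B. The first shows that the algorithm is uncoupled.

**Lemma 3.3.** *The derivative of $V$ along a tangent direction $w$ of scout $\ell$ equals $\langle g_\ell,w\rangle$. All agents can compute their parts of (3) and (4) in $(M+1)k^2$ rounds, playing only strategies whose entries are at least $1/(2d)$.*

Let $\Lambda_\ell$ and $\Lambda_{\ell\ell'}$ be the suprema of $|\Psi'(p)[w]|$ and $|\Psi''(p)[w,w']|$. Here $p\in\Delta^L$, and $w,w'$ have $\ell_1$-norm at most one and are supported on the scouts $\ell,\ell'$ respectively. These numbers depend on the random set of scouts.

**Lemma 3.4.** $\ \mathbb E\sum_\ell\Lambda_\ell\le\Gamma N\ $ *and* $\ \mathbb E\sum_\ell\big(\sum_{\ell'}\Lambda_{\ell\ell'}\big)^2\le\Gamma ND$.

Let $Q$ be the kernel of one repetition in Step 2 when the change is always accepted. Let $\gamma$ be the product, over all scouts, of its stationary law. We regard $V$ as a function of the token configuration $\omega$ and define

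$$
\nu=e^{-V}\gamma/Z,\qquad Z=\mathbb E_\gamma e^{-V}.
$$

Every law $\rho$ satisfies $H(\rho|\nu)=H(\rho|\gamma)+\mathbb E_\rho V+\log Z$. Since $H(\rho|\gamma)\ge0$, the error decomposes as

$$
\mathbb E_\rho\Psi-f^*\le\frac D\beta H(\rho|\nu)+\Big(-\frac D\beta\log Z-f^*\Big).\tag{7}
$$

The second term is small because a few scouts can describe a nearly optimal profile.

**Lemma 3.5.** $\ \mathbb E\big[-\tfrac D\beta\log Z\big]\le f^*+\tfrac56\varepsilon N$.

To bound the first term, condition on the set of scouts. Consider the ideal chain that changes scout $\ell$ at rate

$$
c(\omega,\omega')=\frac{Q(\omega_\ell,\omega'_\ell)}{1+e^{V(\omega')-V(\omega)}}.
$$

It is reversible for $\nu$, and from now on $\mathcal E$ is its Dirichlet form. We do not need this chain to mix. The following defective log-Sobolev inequality is enough.

**Lemma 3.6.** *Let $A=4m^3\log(md)\,e^{2\beta K}$. Every law $\rho$ satisfies*

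$$
H(\rho|\nu)\le A\,\mathcal E\big(\sqrt{\rho/\nu}\big)+8\beta\delta N/D.
$$

Now realize Step 2 of epoch $n$ by independent rate-one Poisson clocks on the interval $[n,n+1]$. Let $\rho_t$ be the law of the tokens at time $t$, given the set of scouts. This process differs from the ideal chain only in using the gradient from time $n$.

**Lemma 3.7.** *Suppose each vector $g_\ell$ used in Step 2 differs from (4) by at most $1/m$ in root-mean-square $\ell_\infty$-norm. Then, at non-integer times,*

$$
\frac d{dt}H(\rho_t|\nu)\le-2\,\mathcal E\big(\sqrt{\rho_t/\nu}\big)+2\,\mathrm{err},\qquad
\mathrm{err}=\frac1{m^4}\Big(L+\frac{20\beta^2}{D^2}\sum_\ell\Big(\sum_{\ell'}\Lambda_{\ell\ell'}\Big)^2\Big).
$$

*Proof of Theorem 3.1.* Lemmas 3.6 and 3.7 and Grönwall's inequality give

$$
H(\rho_t|\nu)\le8\beta\delta N/D+A\cdot\mathrm{err}+e^{-2t/A}H(\rho_0|\nu).
$$

Lemma B.1 below gives $\min\gamma\ge(md)^{-mL}$, and the oscillation of $V$ is at most $2\beta N/D$. Hence $H(\rho_0|\nu)\le Lm\log(md)+2\beta N/D$.

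Average over the scouts, using Lemma 3.4 and $\mathbb EL=M\theta N/D\le\beta N/D$. This yields

$$
\frac{D}{\beta N}\,\mathbb EH(\rho_t|\nu)\le8\delta+\frac{84\,\beta\Gamma e^{2\beta K}\log(md)}m+e^{-2t/A}\big(m\log(md)+2\big).
$$

The numbers $\Gamma$, $d$ and $1/\varepsilon$ are all at most $e^{C_k\beta}$. So if the last constant in (6) is large, then $A\le m^4$, and for $t\ge m^5$ the last two terms sum to at most $\varepsilon/6$. Inequality (7) and Lemma 3.5 give the stated error.

Finally, $\beta\le C_k\varepsilon^{-4}\log^2(d/\varepsilon)$, so Lemma 3.3 gives the number of rounds. ∎

## 4 Application in Portfolio Management

Consider a fund with $N$ desks. Desk $i$ invests a fraction $1/N$ of the capital in its own $d$ assets, which have returns $R_{ia}$. The fund earns $R(x)=N^{-1}\sum_{i,a}x_{ia}R_{ia}$. We use the loss of Feng et al. (2025),

$$
\mathrm{Loss}(x)=-\lambda_1\mathbb ER(x)+\sum_{q=2}^k(-1)^q\lambda_q\,\mathbb E\big(R(x)-\mathbb ER(x)\big)^q,
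$$

where $\lambda_q\ge0$ and $\sum_q\lambda_q=1$. Assume $|\mathbb ER_{ia}|\le1$ and $|R_{ia}-\mathbb ER_{ia}|\le1$. The joint law of the returns is otherwise arbitrary, and the odd moments can make the loss non-convex.

**Corollary 4.1.** *Suppose each desk observes only the partial derivatives of the loss with respect to its own holdings. Then Algorithm 1 reaches expected loss within $\varepsilon$ of the global minimum after $\exp\big(C_k\varepsilon^{-4}\log^2(d/\varepsilon)\big)$ rounds, for any number of desks.*

*Proof.* The degree-$q$ tensor of $f=(N/k)\,\mathrm{Loss}$ has entries of absolute value at most $\lambda_q/(kN^{q-1})$. So Assumption 1 holds on the complete network. Apply Theorem 3.1 with $K=1$, $\delta=0$ and accuracy $\varepsilon/k$. ∎

The result also covers changes of regime, a case of the time-varying problem raised by Feng et al. Suppose the law of the returns changes, independently of the coins that created the scouts. Theorem 3.1 allows any initial tokens, so the guarantee holds for the new market $m^5$ epochs later. No desk has to detect the change.

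## 5 Additional Results

We now show that the main features of Theorem 3.1 cannot be avoided.

For $d=2$, call an uncoupled rule *monotone* if it has two properties:

- For each value of her private randomness, agent $i$'s weight $x_{i1}$ is nonincreasing in every past observation of $v_{i1}-v_{i2}$.
- This weight has mean at most $1/2$ when all those observations are zero.

Started from uniform play, the class includes log-linear learning and exponential MWU with symmetric private payoff noise. By the comparison theorem for one-dimensional diffusions, it also includes the Shahshahani Langevin dynamics

$$
dx=\big(-g\,x(1-x)+\beta_t^{-1}(\tfrac12-x)\big)dt+\sqrt{2\beta_t^{-1}x(1-x)}\,dW,
$$

with any schedule $\beta_t$ and with $g=v_{i1}-v_{i2}$ refreshed in each round.

**Theorem 5.1.**

**(a) Monotone rules are slow.** *There is a cubic $f$ satisfying Assumption 1 on the complete network with the following property. Under every monotone rule, the probability of reaching $f<f^*+N/40$ within $T$ rounds is at most $Te^{-N/400}$.*

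**(b) Smoothness cannot replace bounded degree.** *For every algorithm that queries gradients, even a centralized one, and every $T$, there is a smooth $f$ with $q$-th derivatives $O_q(N^{1-q})$ on which it reaches $f<f^*+N$ within $T$ rounds with probability at most $Te^{-N/8}$.*

**(c) Splitting is necessary.** *Suppose a $T$-round uncoupled rule achieves $\mathbb Ef\le f^*+\varepsilon N$ on a given network, for all $f$ satisfying Assumption 1 with $k=d=2$. Then the network is $(8D\sqrt\varepsilon,\,D^T)$-splittable.*

**(d) The exponents are essentially optimal.** *Take $k=2$ and a small constant $\varepsilon$, and consider rules whose rounds can be simulated in polynomial time. Under the randomized Exponential Time Hypothesis (ETH), none achieves expected error $\varepsilon N$ on complete networks in $\exp((\log d)^{2-c})$ rounds, for any $c>0$. Under randomized Gap-ETH, none achieves it on all networks in $\exp(o(N/D))$ rounds, even when $d=2$ and $D\ge\sqrt N$.*

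The proofs are in Appendix C. Part (b) is the usual needle argument, and (d) transfers known hardness results. Part (c) follows an idea of Hutchcroft, Rospuskova and Tamuz (2026), who relate efficient local coordination to amenability. Together with Theorem 3.1, it gives a characterization.

**Corollary 5.2.** *For a family of networks of bounded degree, the following are equivalent.*

1. *For all $k,d,\varepsilon$, some uncoupled rule achieves expected error $\varepsilon N$ on every objective satisfying Assumption 1, in a number of rounds that is bounded over the family.*
2. *For every $\delta>0$ there is a $K$ such that every network in the family is $(\delta,K)$-splittable.*
3. *Algorithm 1, with suitable parameters, has the property in 1.*

## 6 Conclusion

Uncoupled agents with private noise can approximate the global optimum of a large heterogeneous potential game in bounded time. Monotone rules cannot do so, but Langevin MWU can once it is applied to a small set of scouts. Our constants are far too large for practical use, and we report no experiments. The best dependence on $\varepsilon$ remains open. So does the case of highly irregular networks, where normalizing by the largest neighborhood makes the error bound weak.

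## References

- Aaronson, S.; Impagliazzo, R.; Moshkovitz, D. 2014. AM with multiple Merlins. *CCC*.
- Arieli, I.; Young, H. P. 2016. Stochastic learning dynamics and speed of convergence in population games. *Econometrica* 84.
- Arora, S.; Karger, D.; Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.
- Bernasconi, M.; Castiglioni, M.; Celli, A.; Farina, G. 2026. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.
- Blume, L. 1993. The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5.
- Borowski, H.; Marden, J. 2017. Fast convergence in semianonymous potential games. *IEEE Trans. Control Netw. Syst.* 4.
- Boucheron, S.; Lugosi, G.; Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Czygrinow, A.; Hańćkowiak, M.; Wawrzyniak, W. 2008. Fast distributed approximations in planar graphs. *DISC*.
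- Diaconis, P.; Saloff-Coste, L. 1996. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.
- Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- Feng, Y.; Wang, X.; Xie, T. 2025. Langevin multiplicative weights update with applications in polynomial portfolio management. arXiv:2502.19210.
- Fotakis, D.; Lampis, M.; Paschos, V. 2016. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. *STACS*.
- Goldreich, O.; Goldwasser, S.; Ron, D. 1998. Property testing and its connection to learning and approximation. *J. ACM* 45.
- Holley, R. 1971. Free energy in a Markovian model of a lattice spin system. *Commun. Math. Phys.* 23.
- Holley, R.; Stroock, D. 1987. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Hutchcroft, T.; Rospuskova, O.; Tamuz, O. 2026. Local coordination and the geometry of social networks. Preprint.
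- Kleinberg, J.; Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49.
- Lipton, R.; Tarjan, R. 1980. Applications of a planar separator theorem. *SIAM J. Comput.* 9.
- Liu, K.; Mohanty, S.; Raghavendra, P.; Rajaraman, A.; Wu, D. 2024. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.
- Maddux, A.; Ouhamma, R.; Kamgarpour, M. 2024. Finite-time convergence to an ε-efficient Nash equilibrium in potential games. arXiv:2405.15497.
- Marden, J.; Shamma, J. 2012. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games Econ. Behav.* 75.
- Moran, P. 1958. Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54.
- Ozgul, G.; Herman, D.; Kim, J. L.; Sureshbabu, S. H.; Chakrabarti, S. 2026. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
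- Papadimitriou, C.; Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Scellier, B.; Bengio, Y. 2017. Equilibrium propagation. *Front. Comput. Neurosci.* 11.
- Shah, D.; Shin, J. 2010. Dynamics in congestion games. *SIGMETRICS*.
- Montanari, A.; Saberi, A. 2010. The spread of innovations in social networks. *PNAS* 107.
- Vempala, S.; Wibisono, A. 2019. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.

## Appendix A. Derivation of Algorithm

### Proof of Lemma 3.3

Move a scout of agent $j$ and stage $s$ in a direction $w$ with $\sum_aw_a=0$. Then $z_j^s$ moves in the direction $(D/\theta)w$. The matrix $S(b)$ is symmetric and annihilates constant vectors. So the chain rule, followed by the symmetry of the Hessian, gives

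$$
\Psi'(p)[w]=\frac D{M\theta\tau}\sum_i\big\langle r_i^s,\nabla^2_{ij}f(z^s)\,w\big\rangle=\frac D{M\theta\tau}\Big\langle\sum_i\nabla^2_{ji}f(z^s)\,r_i^s,\ w\Big\rangle .
$$

The last sum is the derivative of $\nabla_jf(z^s+tr^s)$ at $t=0$. Centering it does not change its inner product with $w$. Multiplying by $\beta/D$ proves the first claim.

For the second, put $R=D+2k$. Suppose each agent holds a vector $z_i$ with $\sum_az_{ia}=1$ and $\|z_i-u\|_\infty\le R$. In rounds $n=1,\dots,k$ she plays

$$
u+\frac n{2kdR}(z_i-u),
$$

whose entries are at least $1/(2d)$. Her observation is a polynomial in $n$ of degree at most $k-1$. Lagrange extrapolation to $n=2kdR$ gives $v_i(z)$.

The agents apply this first to each $z^s$, which gives $b^s$ and $X$. They next apply it to $X$, which gives $r^s$. By (2) and (5) we have $\|r_i^s\|_\infty\le1$, and the entries of $r_i^s$ sum to zero. They can therefore apply it to $z^s+tr^s$ for $t=1,\dots,k-1$, and interpolation in $t$ gives (4). This is $Mk+1$ evaluations of $k$ rounds each. ∎

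### Proof of Theorem 3.2

Average $I$ repetitions of each probe. The extrapolation weights have absolute sum at most $C_k(dD)^k$. Conditionally on the past, each evaluation of $v_i$ therefore has root-mean-square error at most

$$
\zeta=C_k(dD)^k\varsigma/\sqrt I .
$$

Each agent clips her estimate of $v_i(X)$ to $[-2,2]^d$, which contains the true value. Her estimate of $r_i^s$ then has entries bounded by $2$ and summing to zero, so all probes remain feasible.

We follow the root-mean-square errors through one epoch, using Minkowski's inequality for sums over neighbors.

- By (2), the errors in $b_i^s$ and $X_i$ are at most $\zeta/\tau$.
- By (5) with $\mu=1$, the errors in $v_i(X)$ and $r_i^s$ are at most $C_k\zeta/\tau$.
- At a forecast, (5) holds with $\mu=1+2D$. So the error in $g_\ell$ is at most $C_k\beta D^k\zeta/\tau^2$.

Since $d,\beta,1/\tau\le m$, the choice $I=\lceil\varsigma^2(Dm)^{C_k}\rceil$ makes all these errors at most $1/m$. Lemma 3.7 allows such errors, so the proof of Theorem 3.1 applies unchanged. The error in the output adds at most $N/m\le\varepsilon N$ to $\mathbb Ef$.

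In a finite potential game, let agent $i$ draw $a\sim x_i$ and observe her realized cost $c$. The vector $c\,e_a/x_{ia}$, once centered, is an unbiased estimate of $v_i(x)$. Its mean square is at most $\sum_a1/x_{ia}\le2d^2$. ∎

## Appendix B. Missing Proofs

We use one moment bound twice. If $n$ is binomial with mean at most $a$, where $a\ge1$, then

$$
\mathbb Ee^{n/a}\le\exp\big(a(e^{1/a}-1)\big)\le e^{e-1}.\tag{8}
$$

So each moment of $n/a$ is bounded by a constant that depends only on its order.

**Lemma B.1.** *The kernel $Q$ is reversible for a law $\gamma_0$ on $[d]^m$ with the following properties.*

1. *$\min\gamma_0\ge(md)^{-m}$.*
2. *$\gamma_0(p_a\ge1-\eta)\ge\eta/d$ for every action $a$ and every $\eta\in(0,1)$.*
3. *$\operatorname{Ent}_{\gamma_0}\varphi^2\le2m^3\log(md)\,\mathcal E_Q(\varphi)$, where $\mathcal E_Q$ is the Dirichlet form of $Q$.*

*Proof.* Take a uniform permutation of the tokens, and mark each cycle with an independent uniform action. A configuration with $n_a$ tokens of action $a$ has probability

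$$
\gamma_0=\frac1{m!}\prod_a\prod_{j=0}^{n_a-1}\Big(j+\frac1d\Big),
$$

which gives 1. The cycle through the first token has length uniform on $[m]$, which gives 2.

Given the other tokens, of which $n_a^-$ carry action $a$, a token carries $a$ with probability $(n_a^-+1/d)/m$. This is the law of the proposal in Step 2. So $Q$ is the Gibbs sampler of $\gamma_0$, and is reversible.

Couple two configurations that differ in one token by using the same draws. They coincide if that token is drawn first. Otherwise they acquire a second difference exactly when it is drawn second. Their expected Hamming distance is $(1-1/m)(1+1/m)=1-m^{-2}$. Thus $Q$ contracts Lipschitz constants by this factor. Applying this to a nonconstant eigenfunction shows that the spectral gap is at least $m^{-2}$. Now (F3) and 1 give 3. ∎

### Proof of Lemma 3.4

Call a scout *near* $i$ if its owner lies in $\mathcal N_i$. The output $X_i$ depends only on the scouts near $i$, and each scout is near at most $D$ agents.

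Let $\mu_i$ be one plus twice the number of scouts near $i$, and let $A_i=k\mu_i^k/\tau$. At every forecast, (5) holds for agent $i$ with $\mu=\mu_i$. Along unit directions of scouts near $i$, the first and second derivatives of $\nabla_if(z^s)$ therefore have $\ell_\infty$-norm at most $k\mu_i^k$ and $k^2\mu_i^k$. By (2) and $\tau\le1$, those of $X_i$ have $\ell_1$-norm at most $A_i$ and $3A_i^2$.

The chain rule, with (5) applied at $X$, gives $\sum_\ell\Lambda_\ell\le\sum_i\mu_iA_i$. It also gives

$$
\sum_{\ell'}\Lambda_{\ell\ell'}\le\sum_{i:\ \ell\text{ near }i}G_i,\qquad G_i=3A_i^2\mu_i+\frac kD\sum_{j\in\mathcal N_i}A_iA_j\mu_j .
$$

By Cauchy–Schwarz,

$$
\sum_\ell\Big(\sum_{\ell'}\Lambda_{\ell\ell'}\Big)^2\le D\sum_i\mu_iG_i^2 .
$$

By (8), $\mathbb E\mu_i^q\le C_k(M\theta)^q$ for $q\le4k+3$. Hölder's inequality then bounds both $\mathbb E\mu_iA_i$ and $\mathbb E\mu_iG_i^2$ by $\Gamma$. ∎

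### Proof of Lemma 3.5

**Step 1: one stage can imitate any profile.** Fix $x\in\Delta^N$. Toss the coins of one stage, and give each scout of agent $j$ an independent pure action drawn from $x_j$. We claim that the resulting forecast $z$ satisfies

$$
\mathbb E\|\nabla_if(z)-\nabla_if(x)\|_\infty\le C_k\sqrt{(\log d)/\theta}\qquad\text{for every }i.\tag{9}
$$

To a coin $\chi\in\{0,1\}$ of agent $j$, with action $a$, associate the vector

$$
\xi=\theta^{-1}\big(D\chi(e_a-u)-(x_j-u)\big),
$$

placed in the coordinates of $j$. These vectors are independent and centered, and $z=x+\sum\xi$.

Only the at most $\theta D$ coins in $\mathcal N_i$ affect $\nabla_if$. Let $n$ of them succeed, and put $\mu=3+2n/\theta$. Since $\|\xi\|_1/D\le2(\chi+1/D)/\theta\le4/\theta$, summing over these coins gives

$$
1+\sum\|\xi\|_1/D\le\mu,\qquad\sum\|\xi\|_1^2/D^2\le4\mu/\theta .
$$

Add the vectors $\xi$ to $x$ one at a time. The bounds (5) hold with this $\mu$ along the whole path. Taylor's formula at each step writes $\nabla_if(z)-\nabla_if(x)$ as a sum of martingale differences $Y_t$ plus a remainder, with

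$$
\sum_t\|Y_t\|_\infty^2\le4k^2\mu^{2k+1}/\theta,\qquad\|\text{remainder}\|_\infty\le2k^2\mu^{k+1}/\theta .
$$

Now (F4) and (8) give (9). We choose the constant in $\theta$ so that the right side of (9) is at most $\varepsilon/12$.

**Step 2: replace the optimum in $M$ stages.** Let $x^0=x^*$ be a minimizer. For $s=1,\dots,M$, assign the scouts of stage $s$ as in Step 1 with $x=x^{s-1}$, and put

$$
x^s=x^{s-1}+(b^s-x^*)/M .
$$

Each $x^s$ is a convex combination of $x^*,b^1,\dots,b^s$, and $x^M=X$. By (5),

$$
f(x^s)\le f(x^{s-1})+\frac1M\sum_i\big\langle\nabla_if(x^{s-1}),\,b_i^s-x_i^*\big\rangle+\frac{2kN}{M^2}.
$$

The response $b_i^s$ minimizes $\langle\nabla_if(z^s),\cdot\rangle$ minus $\tau$ times the entropy. Hence $\langle\nabla_if(z^s),b_i^s-x_i^*\rangle\le\tau\log d=\varepsilon/6$.

The coins of stage $s$ are independent of $x^{s-1}$, so (9) applies conditionally. Replacing $z^s$ by $x^{s-1}$ in the inner product therefore costs at most $\varepsilon/6$ in expectation. Summing over $s$ and using $2k/M\le\varepsilon/6$ gives $\mathbb Ef(X)\le f^*+\varepsilon N/2$. So the best assignment $p^\circ$ of pure actions to the scouts satisfies

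$$
\mathbb E\Psi(p^\circ)\le f^*+\varepsilon N/2 .
$$

**Step 3: this assignment has enough mass nearby.** Put $\eta=\varepsilon/(12\Gamma)$. By Lemma B.1, with $\gamma$-probability at least $(\eta/d)^L$ every scout is within $\ell_1$-distance $2\eta$ of its value in $p^\circ$. On that event, $\Psi\le\Psi(p^\circ)+2\eta\sum_\ell\Lambda_\ell$. Therefore

$$
-\frac D\beta\log Z\le\Psi(p^\circ)+2\eta\sum_\ell\Lambda_\ell+\frac{DL}\beta\log\frac d\eta .
$$

By Lemma 3.4 and (6), each of the last two terms has expectation at most $\varepsilon N/6$. ∎

### Proof of Lemma 3.6

For a block $B$, let $\omega_B$ be the tokens of the scouts owned in $B$. Write $\rho_B$ and $\nu_B$ for the conditional laws of $\omega_B$ given the other tokens, and $\gamma_B$ for its law under $\gamma$.

**Step 1: a log-Sobolev inequality inside each block.** Changing $\omega_B$ changes $X_i$ only for $i\in B\cup\partial B$. With the other tokens fixed, $V$ therefore ranges over an interval $[V_-,V_+]$ of length at most $2\beta K$. Writing $\nu_B=e^{-V}\gamma_B/Z'$, we have

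$$
\frac{\nu_B}{\gamma_B}\le\frac{e^{-V_-}}{Z'},\qquad
\nu_B\,c=\frac{\gamma_BQ}{Z'\,(e^{V(\omega)}+e^{V(\omega')})}\ge\frac{e^{-V_+}}{2Z'}\gamma_BQ .
$$

By (F2), (F1) and Lemma B.1, the ideal chain restricted to $B$ satisfies a log-Sobolev inequality with constant $A$. Apply it to $\sqrt{\rho/\nu}$, average over the other tokens under $\nu$, and sum over blocks. Each transition belongs to exactly one block, so

$$
\sum_B\mathbb E_\rho H(\rho_B|\nu_B)\le A\,\mathcal E\big(\sqrt{\rho/\nu}\big).\tag{10}
$$

**Step 2: blocks interact only through their boundaries.** Replace $X_i$ by $u$ for all $i\in\partial B$. This changes $V$ by at most $a_B=2\beta|\partial B|/D$.

Every other agent has her neighborhood either inside $B$ or disjoint from $B$. Agents of these two kinds are never adjacent, so no monomial of $f$ involves both kinds. Hence

$$
V(\omega)=V_B(\omega_B)+V_B'(\omega_{B^c})+R_B(\omega),\qquad|R_B|\le a_B .
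$$

With $Z_B=\mathbb E_{\gamma_B}e^{-V_B}$, it follows that $\log(\nu_B/\gamma_B)\le2a_B-V_B-\log Z_B$.

Let $W=V-\sum_BV_B$. Changing $\omega_B$ alone changes $W$ by at most $2a_B$, so $\max W-\min W\le2\sum_Ba_B$. Also $\log Z\le\sum_B\log Z_B-\min W$.

**Step 3: summation.** By (F1),

$$
H(\rho|\gamma)\le\sum_B\mathbb E_\rho H(\rho_B|\gamma_B)\le\sum_B\Big(\mathbb E_\rho H(\rho_B|\nu_B)+2a_B-\mathbb E_\rho V_B-\log Z_B\Big).
$$

Adding $\mathbb E_\rho V+\log Z$ to both sides gives

$$
H(\rho|\nu)\le\sum_B\mathbb E_\rho H(\rho_B|\nu_B)+4\sum_Ba_B .
$$

Since $4\sum_Ba_B\le8\beta\delta N/D$, inequality (10) finishes the proof. ∎

### Proof of Lemma 3.7

During an epoch, a move of scout $\ell$ with displacement $w=(e_a-e_b)/m$ has the random rate $\tilde c=Q/(1+e^{\langle g_\ell,w\rangle})$. Let $\bar c_t(\omega,\omega')$ be its conditional mean given $\omega_t=\omega$. Then $\rho_t$ solves the forward equation with rates $\bar c_t$, and it is positive for $t>0$. With $\varphi=\sqrt{\rho_t/\nu}$,

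$$
\frac d{dt}H(\rho_t|\nu)=2\sum_{\omega\ne\omega'}\rho_t(\omega)\,\bar c_t(\omega,\omega')\log\frac{\varphi(\omega')}{\varphi(\omega)} .
$$

Put $\psi(x,y)=x\log(x/y)-x+y\ge0$. For all real $s$ we have $xs\le\psi(x,y)+y(e^s-1)$. Use this with $x=\bar c_t$ and $y=c$. Reversibility gives

$$
\sum_{\omega\ne\omega'}\rho_t(\omega)\,c(\omega,\omega')\Big(\frac{\varphi(\omega')}{\varphi(\omega)}-1\Big)=-\mathcal E(\varphi).
$$

Since $\psi$ is convex in its first argument, we obtain

$$
\frac d{dt}H(\rho_t|\nu)\le-2\mathcal E(\varphi)+2\,\mathbb E\sum_{\omega'\ne\omega_t}\psi\big(\tilde c(\omega_t,\omega'),c(\omega_t,\omega')\big).
$$

For $x,y\in(0,1)$, the quantity $\psi(x,y)$ is at most the KL divergence between the Bernoulli laws with these means. That divergence is at most one eighth of the squared difference of their log-odds, because $\log(1+e^s)$ has second derivative at most $1/4$. Thus

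$$
\psi(\tilde c,c)\le Q\,\Theta^2/8,\qquad\Theta=V(\omega')-V(\omega_t)-\langle g_\ell,w\rangle .
$$

Let $J_{\ell'}$ count the rings of the clock of $\ell'$ since the epoch began. Each move has $\ell_1$-length at most $2/m$. Integrating the second derivative of $V$ and using Lemma 3.3, we get

$$
|\Theta|\le\frac{4\beta}{Dm^2}\sum_{\ell'}\Lambda_{\ell\ell'}(J_{\ell'}+1)+\frac2m\,\|\text{error in }g_\ell\|_\infty .
$$

This bound is the same for all moves of scout $\ell$. Since $\mathbb E(J_{\ell'}+1)^2\le5$, its mean square is at most

$$
m^{-4}\Big(160\beta^2D^{-2}\big(\textstyle\sum_{\ell'}\Lambda_{\ell\ell'}\big)^2+8\Big).
$$

The weights $Q$ of the moves of one scout sum to at most one. Dividing by $8$ and summing over $\ell$ gives $\mathrm{err}$. ∎

## Appendix C. Proof of Theorem 5.1

When $d=2$ we write $y_i=x_{i1}-x_{i2}$.

**(a)** Let $\bar x=N^{-1}\sum_ix_{i1}$ and

$$
f(x)=\tfrac N4\big(0.9\,\bar x-\bar x^3\big).
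$$

Assumption 1 holds with $\kappa_1=0.225$ and $\kappa_3=0.75$. Taking $\bar x=1$ shows $f^*\le-N/40$. If $\bar x\le0.54$, then $f\ge0$ and $v_{i1}-v_{i2}=(0.9-3\bar x^2)/4\ge0$.

Run the rule a second time, with the same private randomness and all observations zero. In this run the agents are independent. By Hoeffding's inequality, its average exceeds $0.54$ within $T$ rounds with probability at most $Te^{-2(0.04)^2N}\le Te^{-N/400}$.

Outside that event, induction on the rounds shows that all true observations are nonnegative and all true weights are at most those of the second run. So $f\ge0$ throughout.

**(b)** Fix a smooth function $\phi$ that vanishes on $[-1,1/2]$ and has $\phi(1)=-1$. For $s\in\{\pm1\}^N$, let $f_s(x)=N\phi\big(N^{-1}\sum_is_iy_i\big)$, so that $f_s^*\le-N$.

Run the algorithm with all answers zero, and draw $s$ uniformly. By Hoeffding's inequality, each of its first $T$ profiles has $\sum_is_iy_i>N/2$ with probability at most $e^{-N/8}$. If none does, this run is also the run on $f_s$, and it sees only the value $0$. Some fixed $s$ is at least as bad for the algorithm as the average.

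**(c)** Let $E$ be the edge set. For uniform $s\in\{\pm1\}^N$, let

$$
f_s=-\frac1D\sum_{ij\in E}s_is_jy_iy_j,\qquad\text{so that}\qquad f_s^*=-|E|/D .
$$

Let agent $i$ privately round her output to a sign with mean $y_i$, and let $\varphi_i$ be $s_i$ times that sign. Then

$$
\sum_{ij\in E}\mathbb E(\varphi_i-\varphi_j)^2=2D\,\mathbb E(f_s-f_s^*)\le2D\varepsilon N .
$$

Fix the private randomness so that this bound still holds on average over $s$. Now $\varphi_i$ is a $\pm1$-valued function of the signs within distance $T$ of $i$. It is odd, because $f_{-s}=f_s$. Its squared Fourier coefficients therefore form a probability distribution on nonempty subsets of that ball. By Cauchy–Schwarz, the distributions of $i$ and $j$ are within $\|\varphi_i-\varphi_j\|_2$ in total variation.

Any finite family of distributions can be sampled jointly so that each pair of samples disagrees with probability at most twice their total variation distance (Kleinberg and Tardos 2002). Sample sets $U_i$ in this way, and group together agents with equal sets.

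A block lies within distance $T$ of any element of its set, so $|B\cup\partial B|\le D^{T+1}$. Since $|E|\le DN/2$, the expected number of edges between blocks is at most

$$
2\sum_{ij\in E}\|\varphi_i-\varphi_j\|_2\le2\sqrt{|E|\cdot2D\varepsilon N}\le2DN\sqrt\varepsilon .
$$

Each such edge contributes at most $4$ to $\sum_B|\partial B|$. So some outcome is the required partition.

**(d)** A free game has question sets $\mathcal X,\mathcal Y$, two answer sets, and a predicate $P$ with values in $[0,1]$. Its value is the largest average of $P(i,j,a_i,a_j)$ over $\mathcal X\times\mathcal Y$ attained by an assignment of answers to questions. Its size $n$ is the product of the four cardinalities. Aaronson et al. (2014) show that, under randomized ETH, approximating the value within a small additive constant needs time $n^{\tilde\Omega(\log n)}$.

Duplicate the questions so that each side has $N/2=|\mathcal X||\mathcal Y|$ of them. Pad both answer sets to a common size $d\le n$ with rejected answers. Neither step changes the value. The polynomial

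$$
f=-\frac1N\sum_{i\in\mathcal X,\,j\in\mathcal Y}\ \sum_{a,b}P(i,j,a,b)\,x_{ia}x_{jb}
$$

satisfies Assumption 1 on the complete network, and $-4f^*/N$ is the value of the game. Simulating the supposed rule and using Markov's inequality would approximate the value in time $\operatorname{poly}(n)\exp((\log n)^{2-c})$, a contradiction.

For the second claim we use randomized Gap-ETH (Dinur 2016), together with the linear-size reductions of Papadimitriou and Yannakakis (1991). They imply that Max-Cut on $n$-vertex graphs of some bounded degree cannot be approximated within a small constant times $n$ in time $2^{o(n)}$.

Replace each vertex by a community of $n$ agents. Two agents are adjacent when their communities are equal or adjacent. Then $N=n^2$, and $D=\Theta(n)$ with $D\ge n$. Let $f=D^{-1}\sum y_iy_j$, summed over adjacent agents in different communities.

Assumption 1 holds, and $f$ is $n^2/D$ times the Max-Cut quadratic form evaluated at the community averages. Independent rounding turns an error $\varepsilon N$ in $f$ into an error $O(\varepsilon n)$ in the cut. Since $N/D=\Theta(n)$, the supposed rule would find such a cut in time $2^{o(n)}$, again a contradiction. ∎
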